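# A Sharp SNR Threshold for Antenna Saturation in MIMO Channels with Joint Sum and Per-antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider Gaussian multi-antenna channels whose sum power budget is smaller than the sum of the per-antenna limits. For one receive antenna, Cao, Oechtering, Schaefer and Skoglund proved that every antenna that exceeds its limit under the sum power constraint alone transmits exactly at its limit under the joint constraints. We extend this rule to channels of any rank $r$. Let $\gamma$ be the signal-to-noise ratio (SNR) of the weakest of the $r$ received eigenmodes at the optimum. The rule holds, and can be applied recursively, whenever $\gamma\ge r-1$. For $r=1$ this is no restriction. For every $r\ge2$ and any number of transmit antennas larger than $r$, the threshold cannot be lowered, so a previously announced unconditional extension is false. For $0<\gamma<r-1$ we determine the exact worst-case factor by which a limit must be exceeded for the conclusion to hold. For one receive antenna and $L$ carriers, the sharp threshold is $1-1/L$. Finally, for $\gamma\ge1$, an explicit iteration converges geometrically to capacity with factor $1/\sqrt2$, independently of the channel and its dimensions.**

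***Index Terms*—Sum power constraint, per-antenna power constraint, MIMO, water-filling, transmit strategy, matrix inequality.**

## I. Introduction

A multi-antenna transmitter usually has one limit on its total power and another on the power of each amplifier. Under the first limit alone, capacity is achieved by water-filling [2]. The second limit alone was treated by Vu for multiple-input single-output (MISO) channels [3] and for multiple-input multiple-output (MIMO) channels [4]. When both are present, one has to decide which antennas are *saturated*, that is, which transmit at their individual limits.

For MISO channels, Cao, Oechtering, Schaefer and Skoglund settled this in [1, Theorem 1]. Every antenna whose limit is violated by the sum-power solution is saturated at the joint optimum, and repeating this step yields the optimum. We call this the *saturation rule*. A rule of the same kind is classical for separable resource allocation [12]. Loyka [5] gave the MISO solution in closed form, and Taricco [7] did so for all channels of rank one.

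For higher rank, explicit solutions are known when the channel has full column rank and the optimal covariance has full rank [6], [8], and when there are two transmit antennas [8]. These results do not cover a rank strictly between one and the number of transmit antennas, which is the usual situation in a downlink. The general problem has been treated numerically, under per-antenna constraints in [4], [9] and under joint constraints in [7], [8], [10]. We are not aware of a channel-independent convergence factor for these methods. The work closest to ours is that of Cao and Oechtering [11], who announced the saturation rule for MIMO channels without a condition on the SNR. That statement fails already for three transmit and two receive antennas (Section V).

The purpose of this paper is to find the correct MIMO form of the rule. Let $r$ be the rank of the channel, and let $\gamma$ be the SNR of the weakest of the $r$ received eigenmodes at the joint optimum. Theorem 1 proves the rule, together with its recursive form, for $\gamma\ge r-1$. Its case $r=1$ gives the rule of [1] at every SNR. Theorem 2 gives the exact worst-case loss for $0<\gamma<r-1$. It also shows that the threshold is best possible whenever $r\ge2$ and there are more than $r$ transmit antennas. We add a sufficient test for the hypothesis that uses only the problem data, the sharp threshold for multi-carrier MISO channels, and an algorithm with convergence factor $1/\sqrt2$ for $\gamma\ge1$.

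The representation of the optimal covariance by dual variables is taken from [4], [7]. The algorithm is modeled on the Lewis weight iteration of Cohen and Peng [13]. The main new tools are a sharp matrix inequality and a form of the optimality conditions to which it applies.

Section II describes the model. Section III reviews known results and states the saturation theorems. Section IV contains the algorithm, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

### Notation

Vectors and matrices are bold, $(\cdot)^H$ is the conjugate transpose, $\preceq$ is the semi-definite order, and $\|\cdot\|$ is the Euclidean or spectral norm. The vector $\mathbf e_i$ is the $i$th unit vector. The functions $(x)_+=\max\{x,0\}$ and $\min\{x,w\}$ act on a Hermitian matrix through its eigenvalues. Inequalities between vectors are componentwise, and logarithms are natural. As in [1], the superscripts $(1)$ and $(3)$ mark the optima under the sum power constraint and under the joint constraints.

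## II. System Model and Power Constraints

### A. System Model

The channel is
$$\mathbf y=\mathbf H\mathbf x+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I),\tag{1}$$
where $\mathbf H=[\mathbf h_1,\dots,\mathbf h_{N_t}]$ has rank $r$ and is known at both ends. We discard antennas with $\mathbf h_i=\mathbf 0$. Projecting $\mathbf y$ onto the range of $\mathbf H$ loses no information, so we take $\mathbf H\in\mathbb C^{r\times N_t}$. Under constraints on the input covariance $\mathbf Q$, the capacity is the maximum of
$$f(\mathbf Q)=\log\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^H)\tag{2}$$
over the feasible set [2], [6], [7].

### B. Power Constraints

Let $\mathcal I=\{1,\dots,N_t\}$. Antenna $i$ has the limit $\hat P_i>0$. As in [1], we assume throughout that the sum power budget satisfies
$$0<P_{tot}<\sum_{i\in\mathcal I}\hat P_i,\tag{3}$$
since a larger budget is redundant. For $\mathcal A\subseteq\mathcal I$ and $0<P\le P_{tot}$, put
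$$\mathcal S(\mathcal A,P)=\{\mathbf Q\succeq0:\ \operatorname{tr}\mathbf Q\le P,\ Q_{ii}\le\hat P_i\text{ for }i\in\mathcal A\}.\tag{4}$$
Problem OP$(\mathcal A,P)$ is to maximize $f$ over this set. Its solution is unique by Proposition 1 below. We denote the solution by $\mathbf Q^{\mathcal A,P}$ and its diagonal entries by $P_i^{\mathcal A,P}$.

The sum power problem OP1 is OP$(\emptyset,P_{tot})$, with antenna powers $P_i^{(1)}$. The joint problem OP3 is OP$(\mathcal I,P_{tot})$, with solution $\mathbf Q^{(3)}$, antenna powers $P_i^{(3)}$ and capacity $R^{(3)}$. The weakest-mode SNR is
$$\gamma=\lambda_{\min}(\mathbf H\mathbf Q^{(3)}\mathbf H^H).\tag{5}$$
Thus $\gamma=0$ exactly when the optimum uses fewer than $r$ modes. If $r=1$, then always $\gamma>0$.

## III. Problem Formulations and Solutions

### A. Review of Known Results

*1) Channels of Rank One:* For $r=1$, phase-matched beamforming is optimal, with powers
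$$P_i^{(3)}=\min\{\hat P_i,\ \alpha|h_i|^2\},\tag{6}$$
where $\alpha$ is chosen so that the powers sum to $P_{tot}$ [1], [5], [7].

*2) Water-filling with Antenna Weights:* For $\boldsymbol\omega\in(0,1]^{N_t}$ and $w>0$, let $\boldsymbol\Omega=\operatorname{diag}\{\omega_i\}$ and
$$\mathbf B=\mathbf H\boldsymbol\Omega\mathbf H^H,\qquad \mathbf X=\min\{\mathbf B^{-1},w\},\qquad \boldsymbol\Psi=w\mathbf X-\mathbf X^2.\tag{7}$$
The following is a form of the dual representation in [4], [7].

**Lemma 1.** *For any $\mathbf H$ of full row rank $r$, the function $f(\mathbf Q)-w^{-1}\operatorname{tr}(\boldsymbol\Omega^{-1}\mathbf Q)$ has the unique maximizer*
$$\mathbf Q=\boldsymbol\Omega\mathbf H^H\boldsymbol\Psi\mathbf H\boldsymbol\Omega\tag{8}$$
*over $\mathbf Q\succeq0$. This matrix satisfies*
$$\mathbf H\mathbf Q\mathbf H^H=w\mathbf X^{-1}-\mathbf I,\qquad \operatorname{tr}(\boldsymbol\Omega^{-1}\mathbf Q)=rw-\operatorname{tr}\mathbf X.\tag{9}$$

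*Proof:* A proof is included in Appendix A for completeness. ∎

The solution of OP1 is the case $\boldsymbol\Omega=\mathbf I$, with the water level $w^{(1)}$ determined by $\operatorname{tr}(w^{(1)}\mathbf I-(\mathbf H\mathbf H^H)^{-1})_+=P_{tot}$.

### B. The Joint Problem for Arbitrary Rank

*1) Problem Formulation:* We first express the water level through the weights. Let $w=w(\boldsymbol\omega,P)$ solve
$$rw-\operatorname{tr}\mathbf X=P+\sum_{i\in\mathcal I}\hat P_i\Big(\frac1{\omega_i}-1\Big).\tag{10}$$
The left side equals $\operatorname{tr}(w\mathbf I-\mathbf B^{-1})_+$. It is continuous and unbounded in $w$, and strictly increasing wherever it is positive. Hence $w(\boldsymbol\omega,P)$ is unique and continuous in $\boldsymbol\omega$.

With this level, (7) defines $\boldsymbol\Psi(\boldsymbol\omega,P)$. Put $g_i(\boldsymbol\omega,P)=\mathbf h_i^H\boldsymbol\Psi(\boldsymbol\omega,P)\mathbf h_i$, and define the continuous map
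$$\Phi_i^{\mathcal A,P}(\boldsymbol\omega)=\begin{cases}\sqrt{\hat P_i/\max\{\hat P_i,\,g_i(\boldsymbol\omega,P)\}},& i\in\mathcal A,\\ 1,& i\notin\mathcal A.\end{cases}\tag{11}$$

**Proposition 1.** *The map $\Phi^{\mathcal A,P}$ has a fixed point in $(0,1]^{N_t}$. For every fixed point $\boldsymbol\omega$, the matrix (8) is the unique solution of OP$(\mathcal A,P)$. It has trace $P$, and*
$$P_i^{\mathcal A,P}=\begin{cases}\min\{\hat P_i,g_i(\boldsymbol\omega,P)\},& i\in\mathcal A,\\ g_i(\boldsymbol\omega,P),& i\notin\mathcal A.\end{cases}\tag{12}$$

*Proof:* See Appendix B. Equation (10) is chosen so that the sum power constraint holds automatically at a fixed point. ∎

*2) A Matrix Inequality:* Define
$$\kappa(r,\gamma)=\begin{cases}1,&\gamma\ge r-1,\\[1mm] 1+\dfrac{(r-1-\gamma)^2}{4r(r-1)\gamma(1+\gamma)},&0<\gamma<r-1,\end{cases}\tag{13}$$
and set $\kappa(r,0)=\infty$ for $r\ge2$.

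For fixed $w$ and $r\ge2$, the map $\mathbf X\mapsto w\mathbf X-\mathbf X^2$ does not preserve the semi-definite order, even on small matrices. However, when the weights are lowered, (10) forces the water level to rise. The next lemma measures how much of the order this rise restores.

**Lemma 2.** *Let $\gamma,v,w>0$, and let $\mathbf X,\mathbf Y$ be $r\times r$ Hermitian matrices with*
$$0\prec\mathbf Y\preceq\mathbf X\preceq\frac{w}{1+\gamma}\mathbf I,\qquad rv-\operatorname{tr}\mathbf Y\le rw-\operatorname{tr}\mathbf X.$$
*Then*
$$v\mathbf Y-\mathbf Y^2\preceq\kappa(r,\gamma)\,(w\mathbf X-\mathbf X^2).\tag{14}$$

*Proof:* See Appendix C. Completing a square reduces the claim to a scalar inequality for the eigenvalues of $\mathbf X-\mathbf Y$. ∎

*3) Optimal Power Allocation:* We can now state the main result.

**Theorem 1.** *Suppose that $\gamma\ge r-1$. Then, for every $\mathcal A\subseteq\mathcal I$ and every $0<P\le P_{tot}$,*
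$$P_i^{(3)}\ge\min\{\hat P_i,\ P_i^{\mathcal A,P}\}\qquad\text{for all }i\in\mathcal I.\tag{15}$$
*In particular, $P_i^{(1)}>\hat P_i$ implies $P_i^{(3)}=\hat P_i$.*

*Proof:* See Appendix D. By Lemma 2, the map of the relaxed problem preserves the set of weights lying above the optimal weights of OP3. It therefore has a fixed point in that set. ∎

The freedom to choose $\mathcal A$ gives the recursive form of the rule.

**Corollary 1.** *Suppose that $\gamma\ge r-1$. Let $\mathcal A_0=\emptyset$ and*
$$\mathcal A_{k+1}=\mathcal A_k\cup\{i:\ P_i^{\mathcal A_k,P_{tot}}>\hat P_i\}.$$
*Every antenna in every $\mathcal A_k$ is saturated in OP3. For some $k\le N_t-1$ we have $\mathcal A_{k+1}=\mathcal A_k$, and then $\mathbf Q^{\mathcal A_k,P_{tot}}=\mathbf Q^{(3)}$.*

*Proof:* The first claim follows from (15). By (3), at most $N_t-1$ antennas are saturated, so the sets grow at most $N_t-1$ times. When they stop growing, the solution of the relaxed problem is feasible for OP3 and hence optimal. ∎

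For $r=1$ the hypothesis always holds. In that case the saturated antennas contribute a constant to the received amplitude $\sum_i|h_i|\sqrt{P_i}$. Removing this constant gives the reduced problem of [1, Theorem 1].

The next theorem describes what happens below the threshold.

**Theorem 2.** *(a) If $\gamma>0$, then*
$$P_i^{(3)}\ge\min\Big\{\hat P_i,\ \frac{P_i^{(1)}}{\kappa(r,\gamma)}\Big\}\qquad\text{for all }i\in\mathcal I.\tag{16}$$
*Thus every antenna with $P_i^{(1)}\ge\kappa(r,\gamma)\hat P_i$ is saturated.*

*(b) Let $N_t>r\ge2$, $0\le\gamma<r-1$ and $1\le\kappa'<\kappa(r,\gamma)$. There are a real $r\times N_t$ channel of rank $r$ and power constraints satisfying (3) for which the weakest-mode SNR equals $\gamma$ and*
$$P_1^{(3)}<\hat P_1<P_1^{(1)}/\kappa'.$$

*Proof:* See Appendix E. Part (a) follows from Lemma 2. Part (b) uses channels for which that lemma becomes tight in the direction of one antenna. ∎

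With $\kappa'=1$, part (b) shows that the saturation rule can fail at every $\gamma<r-1$. With $\gamma=0$, it shows that no finite factor suffices in general once a mode is unused.

*4) Checking the Threshold:* The number $\gamma$ is defined at the optimum. The following lower bound requires only the water level of OP1.

**Proposition 2.** *Let $\gamma_0>0$. If*
$$\sum_{i\in\mathcal I}\min\Big\{w^{(1)},\ \frac{\sqrt{(1+\gamma_0)\hat P_i}}{\|\mathbf h_i\|}\Big\}\,\mathbf h_i\mathbf h_i^H\succeq(1+\gamma_0)\mathbf I,\tag{17}$$
*then $\gamma\ge\gamma_0$.*

*Proof:* See Appendix F. ∎

Since $w^{(1)}\ge P_{tot}/r$, every channel satisfies (17) once $P_{tot}$ and all $\hat P_i$ are multiplied by a sufficiently large common factor.

*5) Multi-carrier MISO Channels:* Consider $L$ parallel channels $y_l=\sum_i h_{l,i}x_{l,i}+z_l$ with independent unit-variance noises. Assume that each carrier and each antenna has a nonzero coefficient. The power of an antenna is now its total over the carriers, and $\gamma$ is the smallest received SNR of a carrier at the joint optimum. Here the threshold stays below 0 dB for every $L$.

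**Proposition 3.** *For this channel, the conclusions of Theorem 1 and Corollary 1 hold whenever $\gamma\ge1-1/L$. For every $L\ge2$ and $0<\gamma<1-1/L$, there is an instance with three antennas, with this value of $\gamma$, and with $P_1^{(3)}<\hat P_1<P_1^{(1)}$.*

*Proof:* See Appendix G. All matrices in (7) are diagonal, so a scalar inequality replaces Lemma 2. ∎

## IV. Algorithm for Optimal Transmit Strategy

For $r\ge2$ we have no closed form for the relaxed problems in Corollary 1. We therefore give a direct iteration for OP3. Each step computes an effective gain for every antenna and solves the MISO allocation (6) for these gains.

> **Algorithm 1.** Start from $\mathbf W_0=\operatorname{diag}\{\min\{\hat P_i,P_{tot}/r\}\}$. For $n=0,1,2,\dots$:
>
> 1. Compute $\mathbf Z_n=(\mathbf H\mathbf W_n\mathbf H^H)^{-1}$ and $\theta_n=\min\{1,\,1/(2\|\mathbf Z_n\|)\}$.
> 2. Compute $\mathbf G_n=\mathbf Z_n-\theta_n\mathbf Z_n^2$ and $c_i=\mathbf h_i^H\mathbf G_n\mathbf h_i$ for $i\in\mathcal I$.
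> 3. Find $v>0$ with $\sum_i\min\{\hat P_i,v^2c_i\}=P_{tot}$.
> 4. Set $\mathbf W_{n+1}=\operatorname{diag}\{\min\{v,(\hat P_i/c_i)^{1/2}\}\}$.
> 5. Output $\mathbf Q_n=\mathbf W_{n+1}\mathbf H^H\mathbf G_n\mathbf H\mathbf W_{n+1}$.

The factor $\theta_n$ ensures $\mathbf G_n\succ0$, so $v$ exists and is unique by (3). The diagonal entries of $\mathbf Q_n$ are $\min\{\hat P_i,v^2c_i\}$. Hence every $\mathbf Q_n$ is feasible for OP3. If $\mathbf Q_n$ is kept in factored form, a step costs $O(N_tr^2+N_t\log N_t)$ operations and one largest-eigenvalue computation of size $r$. For $r=1$, (6) shows that $\mathbf Q_0$ is already optimal.

**Theorem 3.** *Suppose that $\gamma\ge1$, with $r$ arbitrary, and put*
$$\bar\delta=\max_{i\in\mathcal I}\log\frac{1+P_{tot}\|\mathbf H\|^2}{\|\mathbf h_i\|^2\min\{\hat P_i,P_{tot}/r\}}.$$
*Then $\mathbf Q_n\to\mathbf Q^{(3)}$, and for all $n\ge0$,*
$$\max_{i\in\mathcal I}\Big|\log\frac{(\mathbf Q_n)_{ii}}{P_i^{(3)}}\Big|\le2^{(3-n)/2}\,\bar\delta,\qquad R^{(3)}-f(\mathbf Q_n)\le2^{(3-n)/2}\,r\bar\delta.\tag{18}$$

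*Proof:* See Appendix H. As in [13], we measure the logarithmic error of the weights, which the square root in Step 4 halves. The additional work is to show that Steps 1 and 2 enlarge this error by a factor of at most $\sqrt2$, despite the quadratic term. ∎

## V. Numerical Examples

Consider the rank-two channel
$$\mathbf H=\frac1{30}\begin{bmatrix}1&1&0\\0&0&2\end{bmatrix}.$$
By Hadamard's inequality, the largest rate with antenna powers $(P_1,P_2,P_3)$ is the concave function
$$\log\Big(1+\frac{(\sqrt{P_1}+\sqrt{P_2})^2}{900}\Big)+\log\Big(1+\frac{4P_3}{900}\Big).\tag{19}$$

*a) Below the threshold:* Let $P_{tot}=757$ and $(\hat P_1,\hat P_2,\hat P_3)=(1,100,757)$. Water-filling has level $716$ and gives the powers $(133,133,491)$. Thus antennas 1 and 2 both violate their limits.

The joint optimum is $(1,81,675)$. Indeed, the gradient of (19) at this point is $(1/100,1/900,1/900)$, which satisfies the optimality conditions. Hence
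$$P_2^{(3)}=81<\hat P_2=100<P_2^{(1)}=133,$$
contrary to the unconditional rule announced in [11]. Here $\gamma=1/9$. The ratio $133/81\approx1.64$ is not far from the worst case $\kappa(2,1/9)=1.8$.

*b) Above the threshold:* Let $P_{tot}=2477$ and $(\hat P_1,\hat P_2,\hat P_3)=(11,800,2477)$. The recursion of Corollary 1 runs as follows.

| $k$ | $\mathcal A_k$ | Powers in OP$(\mathcal A_k,P_{tot})$ | Violated limit |
|---|---|---|---|
| 0 | $\emptyset$ | $(563,563,1351)$ | antenna 1 |
| 1 | $\{1\}$ | $(11,891,1575)$ | antenna 2 |
| 2 | $\{1,2\}$ | $(11,800,1666)$ | none |

Here $\gamma=(\sqrt{11}+\sqrt{800})^2/900\approx1.11\ge r-1$, and both violating antennas end up saturated.

*c) Large rank:* By (13), $\kappa(r,\gamma)\le1+1/(4\gamma(1+\gamma))$ for every $r$. Thus an antenna is saturated if water-filling exceeds its limit by at least $12.5\%$ and $\gamma\ge1$. If $\gamma\ge10$, an excess of $0.23\%$ suffices.

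## VI. Conclusions

The MISO saturation rule of [1] is the rank-one case of a rule that holds for rank $r$ whenever the weakest of the $r$ modes has SNR at least $r-1$. For $N_t>r\ge2$, both this threshold and the factor $\kappa(r,\gamma)$ below it are best possible. When every mode has SNR at least one, repeated MISO allocations converge to the MIMO optimum at a universal geometric rate. We do not claim sharpness for $N_t=r$, nor convergence of Algorithm 1 when $r\ge2$ and $\gamma<1$.

## Appendix

### A. Proof of Lemma 1

Take a thin singular value decomposition $\sqrt w\,\mathbf H\boldsymbol\Omega^{1/2}=\mathbf U\boldsymbol\Sigma\mathbf V^H$, with singular values $\sigma_k>0$. Write $\mathbf Q=w\boldsymbol\Omega^{1/2}\mathbf R\boldsymbol\Omega^{1/2}$ and $\mathbf M=\mathbf V^H\mathbf R\mathbf V$. The objective becomes
$$\log\det(\mathbf I+\boldsymbol\Sigma\mathbf M\boldsymbol\Sigma)-\operatorname{tr}\mathbf R\le\sum_{k=1}^r\big[\log(1+\sigma_k^2M_{kk})-M_{kk}\big].$$
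The bound uses Hadamard's inequality and $\operatorname{tr}\mathbf R\ge\operatorname{tr}\mathbf M$. Equality holds exactly when $\mathbf M$ is diagonal and $\mathbf R=\mathbf V\mathbf M\mathbf V^H$. Maximizing each summand gives the unique maximizer $\mathbf M=(\mathbf I-\boldsymbol\Sigma^{-2})_+$.

Substituting $\mathbf V=\sqrt w\,\boldsymbol\Omega^{1/2}\mathbf H^H\mathbf U\boldsymbol\Sigma^{-1}$ and $\mathbf U\boldsymbol\Sigma^2\mathbf U^H=w\mathbf B$ gives (8). Moreover, $\mathbf H\mathbf Q\mathbf H^H=(w\mathbf B-\mathbf I)_+$ and $\operatorname{tr}(\boldsymbol\Omega^{-1}\mathbf Q)=w\operatorname{tr}\mathbf M=\operatorname{tr}(w\mathbf I-\mathbf B^{-1})_+$. This is (9). ∎

### B. Proof of Proposition 1

Let $\boldsymbol\omega$ be a fixed point, and let $\mathbf Q$ be given by (8). Then $Q_{ii}=\omega_i^2g_i$, which equals the right side of (12). Also, $\omega_i<1$ implies $i\in\mathcal A$ and $Q_{ii}=\hat P_i$. By (9) and (10),
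$$\operatorname{tr}\mathbf Q=\operatorname{tr}(\boldsymbol\Omega^{-1}\mathbf Q)-\sum_i\hat P_i(\omega_i^{-1}-1)=P.$$
So $\mathbf Q$ is feasible. Every feasible $\mathbf Q'$ satisfies
$$\operatorname{tr}(\boldsymbol\Omega^{-1}\mathbf Q')\le P+\sum_i\hat P_i(\omega_i^{-1}-1)=\operatorname{tr}(\boldsymbol\Omega^{-1}\mathbf Q).$$
Lemma 1 then gives $f(\mathbf Q')<f(\mathbf Q)$ unless $\mathbf Q'=\mathbf Q$.

It remains to find a fixed point. The problem is convex, has a compact feasible set, and satisfies Slater's condition. Hence [15] there are a solution $\mathbf Q$ and multipliers $\mu,\nu_i\ge0$, with $\nu_i=0$ for $i\notin\mathcal A$, such that complementary slackness holds and $\mathbf Q$ maximizes $f(\mathbf Q)-\sum_i(\mu+\nu_i)Q_{ii}$ over $\mathbf Q\succeq0$.

Each $\mu+\nu_i$ is positive, because $f(t\mathbf e_i\mathbf e_i^T)\to\infty$ as $t\to\infty$. If $\mu=0$, all $N_t$ per-antenna constraints would therefore be tight, contradicting (3). So $\mu>0$ and $\operatorname{tr}\mathbf Q=P$.

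Set $w=1/\mu$ and $\omega_i=\mu/(\mu+\nu_i)$. By Lemma 1, $\mathbf Q$ has the form (8). Complementary slackness and (9) give (10). If $\omega_i<1$, then $i\in\mathcal A$ and $\omega_i^2g_i=\hat P_i$. If $\omega_i=1$ and $i\in\mathcal A$, then $g_i=Q_{ii}\le\hat P_i$. Thus $\boldsymbol\omega$ is a fixed point. ∎

### C. Proof of Lemma 2

By homogeneity we may take $w=1$. Put
$$\varepsilon=\frac1{1+\gamma},\qquad m=1-\varepsilon,\qquad a=1-\frac1r,\qquad \kappa=\kappa(r,\gamma).\tag{20}$$
The condition $\gamma\ge r-1$ is equivalent to $m\ge a$. If $m<a$, then (13) reads $\kappa=(a+m)^2/(4am)$. In both cases,
$$(1-u)(m+au)\le\kappa m\qquad\text{for }0\le u\le1.\tag{21}$$
Indeed, for $m\ge a$ the left side is at most $m(1-u^2)$. For $m<a$ we use $(a-au)(m+au)\le(a+m)^2/4$, which is an equality at $u=(a-m)/(2a)$.

Let $\boldsymbol\Delta=\mathbf X-\mathbf Y$ and $\mathbf D=\mathbf I-\boldsymbol\Delta$. The hypotheses give
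$$0\preceq\boldsymbol\Delta\prec\varepsilon\mathbf I,\qquad \mathbf Y^{-1}\succeq(\varepsilon\mathbf I-\boldsymbol\Delta)^{-1},\qquad v\le1-\frac{\operatorname{tr}\boldsymbol\Delta}{r}\le\kappa.$$
Since $\mathbf I-\mathbf X=\mathbf D-\mathbf Y$, we have $(\mathbf I-\mathbf X)\mathbf D^{-1}(\mathbf I-\mathbf X)=\mathbf D-2\mathbf Y+\mathbf Y\mathbf D^{-1}\mathbf Y$. This yields the identity
$$\mathbf X-\mathbf X^2=\mathbf Y-\mathbf Y\mathbf D^{-1}\mathbf Y+(\mathbf I-\mathbf X)(\mathbf D^{-1}-\mathbf I)(\mathbf I-\mathbf X).$$
The last term is positive semi-definite. Therefore
$$\begin{aligned}\kappa(\mathbf X-\mathbf X^2)-(v\mathbf Y-\mathbf Y^2)&\succeq\mathbf Y\big[(\kappa-v)\mathbf Y^{-1}-\kappa\mathbf D^{-1}+\mathbf I\big]\mathbf Y\\&\succeq\mathbf Y\big[(\kappa-v)(\varepsilon\mathbf I-\boldsymbol\Delta)^{-1}-\kappa(\mathbf I-\boldsymbol\Delta)^{-1}+\mathbf I\big]\mathbf Y.\end{aligned}$$
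The last bracket is a function of $\boldsymbol\Delta$. Let $u\in[0,\varepsilon)$ be an eigenvalue of $\boldsymbol\Delta$, so that $v\le1-u/r$. The corresponding eigenvalue of the bracket, multiplied by $\varepsilon-u>0$, equals
$$\frac{\kappa m}{1-u}-(v-\varepsilon+u)\ \ge\ \frac{\kappa m}{1-u}-(m+au).$$
This is nonnegative by (21). ∎

### D. Proof of Theorem 1

From now on, $\boldsymbol\omega_*$ is a fixed point of $\Phi^{\mathcal I,P_{tot}}$, and $w_*,\mathbf B_*,\mathbf X_*,\boldsymbol\Psi_*,g_{*,i}$ are the associated quantities. We need the following comparison.

**Lemma 3.** *Suppose that $\gamma>0$, $\boldsymbol\omega_*\le\boldsymbol\omega\le\mathbf 1$ and $0<P\le P_{tot}$. Then $g_i(\boldsymbol\omega,P)\le\kappa(r,\gamma)\,g_{*,i}$ for all $i$.*

*Proof:* By (5) and (9), $\|\mathbf X_*\|=w_*/(1+\gamma)<w_*$. Hence $\mathbf X_*=\mathbf B_*^{-1}$. Put $v=w(\boldsymbol\omega,P)$, $\mathbf B=\mathbf H\boldsymbol\Omega\mathbf H^H$ and $\mathbf Y=\min\{\mathbf B^{-1},v\}$. Since $\mathbf B\succeq\mathbf B_*$,
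$$0\prec\mathbf Y\preceq\mathbf B^{-1}\preceq\mathbf X_*.$$
The right side of (10) increases with $P$ and decreases with each $\omega_i$. Thus $rv-\operatorname{tr}\mathbf Y\le rw_*-\operatorname{tr}\mathbf X_*$. Lemma 2 gives $\boldsymbol\Psi(\boldsymbol\omega,P)\preceq\kappa(r,\gamma)\boldsymbol\Psi_*$, and the claim follows. ∎

Now let $\gamma\ge r-1$. Then $\gamma>0$ and $\kappa(r,\gamma)=1$. Consider the compact convex set
$$\mathcal K=\{\boldsymbol\omega:\ \boldsymbol\omega_*\le\boldsymbol\omega\le\mathbf 1,\ \ \omega_i=1\text{ for }i\notin\mathcal A\}.$$
For $\boldsymbol\omega\in\mathcal K$ and $i\in\mathcal A$, Lemma 3 gives
$$1\ge\Phi_i^{\mathcal A,P}(\boldsymbol\omega)\ge\sqrt{\hat P_i/\max\{\hat P_i,g_{*,i}\}}=\omega_{*,i}.$$
So the continuous map $\Phi^{\mathcal A,P}$ sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $\boldsymbol\omega\in\mathcal K$. By Proposition 1, this fixed point describes the unique solution of OP$(\mathcal A,P)$. Hence, by (12) and Lemma 3,
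$$P_i^{\mathcal A,P}\le g_i(\boldsymbol\omega,P)\le g_{*,i}.$$
Since $P_i^{(3)}=\min\{\hat P_i,g_{*,i}\}$, this proves (15). ∎

### E. Proof of Theorem 2

For part (a), Lemma 3 gives $P_i^{(1)}=g_i(\mathbf 1,P_{tot})\le\kappa(r,\gamma)g_{*,i}$, and (16) follows from (12).

For part (b), we first take $N_t=r+1$.

*1) The channel:* Define $\varepsilon,m,a$ as in (20), so that $0\le m<a$. Put
$$u=\frac{a-m}{2a},\qquad \zeta=\varepsilon-u.$$
Since $a-m\le a(1-m)$, we have $0<u\le\varepsilon/2$ and $\zeta>0$. In $\mathbb R^r$, let
$$\mathbf d=\frac{\sqrt u\,\mathbf e_1+\sqrt\zeta\,\mathbf e_2}{\sqrt\varepsilon},\qquad \mathbf d_\perp=\frac{\sqrt\zeta\,\mathbf e_1-\sqrt u\,\mathbf e_2}{\sqrt\varepsilon},\qquad \mathbf o=\mathbf d_\perp+\frac{\sqrt{u\zeta}}{1-u}\,\mathbf d.$$
The vectors $\mathbf d,\mathbf d_\perp$ are orthonormal. Choose an orthonormal basis $\mathbf o_1,\dots,\mathbf o_r$ with $\mathbf o_1=\mathbf o/\|\mathbf o\|$. For $0<t<\sqrt\varepsilon$, set
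$$\mathbf X=\operatorname{diag}\{\varepsilon,t^2,\dots,t^2\},\qquad \mathbf k_j=(\mathbf I-t\mathbf d\mathbf d^T)^{1/2}\mathbf o_j\ \ (j\le r),\qquad \mathbf k_{r+1}=\mathbf d/t.$$
The columns of the channel are $\mathbf h_j=\mathbf X^{-1/2}\mathbf k_j$.

*2) The joint optimum:* Take $w=1$ and $\boldsymbol\omega=(1,\dots,1,t^3)$. Then $\sum_j\omega_j\mathbf k_j\mathbf k_j^T=\mathbf I$, so $\mathbf B=\mathbf X^{-1}$. As $\mathbf X\preceq\mathbf I$, this is consistent with (7). The matrix $\mathbf Q$ in (8) has diagonal entries
$$Q_{jj}=\omega_j^2\,\mathbf k_j^T(\mathbf I-\mathbf X)\mathbf k_j.$$
Choose $P_{tot}=\operatorname{tr}\mathbf Q$ and $\hat P_{r+1}=Q_{r+1,r+1}>0$. Choose $\hat P_j>P_{tot}$ for $2\le j\le r$, and let $\hat P_1>Q_{11}$ be arbitrary for now.

Then (3) holds, (10) follows from (9), and $\boldsymbol\omega$ is a fixed point of $\Phi^{\mathcal I,P_{tot}}$. Thus $\mathbf Q=\mathbf Q^{(3)}$. By (9), its weakest-mode SNR is $1/\varepsilon-1=\gamma$.

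As $t\to0$, we have $\mathbf X\to\varepsilon\mathbf e_1\mathbf e_1^T$ and $\mathbf k_1\to\mathbf o_1$. Since $\sqrt\varepsilon\,\mathbf e_1^T\mathbf o=\sqrt\zeta/(1-u)$,
$$\|\mathbf o\|^2P_1^{(3)}\ \to\ 1+\frac{u\zeta}{(1-u)^2}-\frac{\zeta}{(1-u)^2}=\frac{m}{1-u}.\tag{22}$$
Also $\hat P_{r+1}/\omega_{r+1}\le t$, so (10) gives $P_{tot}\to r-\varepsilon$.

*3) The water-filling solution:* We have
$$\mathbf Y:=(\mathbf H\mathbf H^T)^{-1}=\mathbf X^{1/2}\mathbf M\mathbf X^{1/2},\qquad \mathbf M=\big(\mathbf I+(t^{-2}-t)\mathbf d\mathbf d^T\big)^{-1}\to\mathbf I-\mathbf d\mathbf d^T.$$
Hence $\operatorname{tr}\mathbf Y\to\zeta$ and $v:=(P_{tot}+\operatorname{tr}\mathbf Y)/r\to1-u/r$. The difference of these limits is $1-u/r-\zeta=m+au>0$. So for small $t$, water-filling uses all modes and has level $v$. It follows that
$$P_1^{(1)}=v\,\mathbf k_1^T\mathbf M\mathbf k_1-\mathbf k_1^T\mathbf M\mathbf X\mathbf M\mathbf k_1.$$
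Because $\mathbf M\mathbf o\to\mathbf d_\perp$, we obtain
$$\|\mathbf o\|^2P_1^{(1)}\ \to\ 1-\frac ur-\zeta=m+au.\tag{23}$$

By (22), (23) and the equality case of (21), $P_1^{(3)}/P_1^{(1)}\to1/\kappa(r,\gamma)$. This limit is $0$ when $\gamma=0$. Fix $t$ so small that $P_1^{(3)}<P_1^{(1)}/\kappa'$. Neither power depends on the choice of $\hat P_1>Q_{11}$, so we can place $\hat P_1$ strictly between these two numbers.

*4) More antennas:* If $N_t>r+1$, replace $\mathbf h_2$ by $N_t-r$ copies of $\mathbf h_2/\sqrt{N_t-r}$. Give each copy weight $1$ and a limit above $P_{tot}$. This changes neither $\mathbf B$ nor $\mathbf H\mathbf H^T$, so the argument is unaffected. ∎

### F. Proof of Proposition 2

Since $\mathbf B_*\preceq\mathbf H\mathbf H^H$, equation (10) gives
$$\operatorname{tr}\big(w_*\mathbf I-(\mathbf H\mathbf H^H)^{-1}\big)_+\ge\operatorname{tr}(w_*\mathbf I-\mathbf B_*^{-1})_+\ge P_{tot}.$$
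Hence $w_*\ge w^{(1)}$. Put
$$w_{*,i}=w_*\omega_{*,i},\qquad \mathbf S_*=w_*\mathbf B_*=\sum_iw_{*,i}\mathbf h_i\mathbf h_i^H,\qquad s=\lambda_{\min}(\mathbf S_*).$$
By (9), $\gamma=(s-1)_+$. Moreover, $\boldsymbol\Psi_*\preceq w_*\mathbf B_*^{-1}\preceq(w_*^2/s)\mathbf I$. If $\omega_{*,i}<1$, then
$$\hat P_i=\omega_{*,i}^2g_{*,i}\le w_{*,i}^2\|\mathbf h_i\|^2/s.$$
If $\omega_{*,i}=1$, then $w_{*,i}\ge w^{(1)}$. So every $i$ satisfies $w_{*,i}\ge\min\{w^{(1)},(s\hat P_i)^{1/2}/\|\mathbf h_i\|\}$.

Suppose that $s<s_0:=1+\gamma_0$. Then $w_{*,i}$ is at least $\sqrt{s/s_0}$ times the $i$th coefficient in (17). Thus $s\ge\sqrt{ss_0}>s$, a contradiction. Hence $s\ge s_0$ and $\gamma\ge\gamma_0$. ∎

### G. Proof of Proposition 3

The channel has the form (1) with rank $r=L$ and columns $h_{l,i}\mathbf e_l$, where antenna $i$ owns $L$ columns. Give all these columns the weight $\omega_i$. Read $Q_{ii}$ as the sum of the corresponding diagonal entries, and set $g_i=\sum_l|h_{l,i}|^2\Psi_{ll}$. Lemma 1 applies as stated. Appendix B applies with this reading, since one nonzero column per antenna suffices to make $\mu+\nu_i$ positive.

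Let $\gamma\ge1-1/L$, which implies $\gamma>0$. In the proof of Lemma 3, the matrices $\mathbf X_*$ and $\mathbf Y$ are now diagonal. Divide them and $v$ by $w_*$, and let $x$ and $y$ be corresponding diagonal entries. Then $0<y\le x\le\varepsilon=1/(1+\gamma)$ and $v\le1-(x-y)/L$. Therefore
$$(x-x^2)-(vy-y^2)\ge(x-y)\Big[1-x-\Big(1-\frac1L\Big)y\Big]\ge(x-y)\Big[1-\Big(2-\frac1L\Big)\varepsilon\Big]\ge0.$$
So Lemma 3 holds with $1$ in place of $\kappa$. The rest of Appendix D and the proof of Corollary 1 are unchanged.

Now let $0<\gamma<1-1/L$, so that $(2-1/L)\varepsilon>1$. Choose $u\in(0,\varepsilon)$ with
$$\varepsilon+(1-1/L)(\varepsilon-u)>1,$$
and put $b=1/(\varepsilon-u)-1/\varepsilon$. For small $t>0$, take
$$|h_{1,1}|^2=1/\varepsilon-tb,\qquad |h_{1,2}|^2=b,\qquad |h_{l,3}|^2=1/t\quad(l\ge2),$$
with all other coefficients zero. With $w=1$ and $\boldsymbol\omega=(1,t,1)$, we get $\mathbf X=\operatorname{diag}\{\varepsilon,t,\dots,t\}$.

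Let $\mathbf Q$ be given by (8). Set $P_{tot}=\operatorname{tr}\mathbf Q$, $\hat P_2=t^2b(\varepsilon-\varepsilon^2)$ and $\hat P_3>P_{tot}$. For any $\hat P_1>Q_{11}$, the vector $\boldsymbol\omega$ is a fixed point. Thus $\mathbf Q=\mathbf Q^{(3)}$, and its weakest SNR is $\gamma$.

As $t\to0$, we have $P_{tot}\to L-\varepsilon$ and $(\mathbf H\mathbf H^H)^{-1}\to\operatorname{diag}\{\varepsilon-u,0,\dots,0\}$. Hence $w^{(1)}\to1-u/L>\varepsilon-u$, and
$$\frac{P_1^{(1)}-P_1^{(3)}}{|h_{1,1}|^2}\ \to\ u\Big[\varepsilon+\Big(1-\frac1L\Big)(\varepsilon-u)-1\Big]>0.$$
For small $t$, choose $\hat P_1$ strictly between $P_1^{(3)}$ and $P_1^{(1)}$. ∎

### H. Proof of Theorem 3

We first bound the effect of Steps 1 and 2. We use the Löwner–Heinz inequality, which states that $0\preceq\mathbf A_1\preceq\mathbf A_2$ implies $\mathbf A_1^s\preceq\mathbf A_2^s$ for $0\le s\le1$. The path below is the standard geodesic between positive definite matrices [14].

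**Lemma 4.** *Let $0\prec\mathbf Z_*\preceq\mathbf I/2$ and $e^{-\delta}\mathbf Z_*\preceq\mathbf Z\preceq e^{\delta}\mathbf Z_*$. Put $\theta=\min\{1,1/(2\|\mathbf Z\|)\}$, $\mathbf G=\mathbf Z-\theta\mathbf Z^2$ and $\mathbf G_*=\mathbf Z_*-\mathbf Z_*^2$. Then*
$$e^{-\sqrt2\delta}\mathbf G_*\preceq\mathbf G\preceq e^{\sqrt2\delta}\mathbf G_*.$$

*Proof:* Write $\theta=e^{-\eta}$. Since $\|\mathbf Z\|\le e^\delta/2$, we have $0\le\eta\le\delta$. Let $\mathbf E=\log(\mathbf Z_*^{-1/2}\mathbf Z\mathbf Z_*^{-1/2})$, so that $\|\mathbf E\|\le\delta$. For $0\le s\le1$, define
$$\mathbf N(s)=\mathbf Z_*^{1/2}e^{s\mathbf E}\mathbf Z_*^{1/2},\qquad \mathbf C(s)=\mathbf I-\theta^s\mathbf N(s),\qquad \mathbf F(s)=\mathbf N(s)\mathbf C(s).$$
Then $\mathbf F(0)=\mathbf G_*$ and $\mathbf F(1)=\mathbf G$. The derivative of $\mathbf N$ satisfies $-\delta\mathbf N\preceq\mathbf N'\preceq\delta\mathbf N$.

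From $\theta\mathbf Z\preceq\mathbf I/2$ we get $\theta e^{\mathbf E}\preceq\mathbf Z_*^{-1}/2$. The Löwner–Heinz inequality then gives $\theta^s\mathbf N(s)\preceq2^{-s}\mathbf Z_*^{1-s}\preceq\mathbf I/2$. So the eigenvalues of $\mathbf C(s)$ lie in $[1/2,1]$.

Define $\tau>0$ by $e^{2\tau}=1+\sqrt2$, and put
$$\mathbf K=e^\tau\mathbf C-(\sinh\tau)\mathbf I,\qquad \mathbf J=(\cosh\tau)\mathbf I-e^\tau\mathbf C.$$
Expansion shows that $\mathbf K\mathbf M\mathbf K-\mathbf J\mathbf M\mathbf J=\mathbf C\mathbf M+\mathbf M\mathbf C-\mathbf M$ for every matrix $\mathbf M$. In particular, $\mathbf K^2-\mathbf J^2=2\mathbf C-\mathbf I$, and
$$\mathbf F'=\mathbf C\mathbf N'+\mathbf N'\mathbf C-\mathbf N'+\eta\mathbf N(\mathbf I-\mathbf C)=\mathbf K\mathbf N'\mathbf K-\mathbf J\mathbf N'\mathbf J+\eta\mathbf N(\mathbf I-\mathbf C).$$
The matrices $\mathbf N,\mathbf C,\mathbf K,\mathbf J$ commute. Hence
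$$\pm\mathbf F'\preceq\delta\,\mathbf N(\mathbf K^2+\mathbf J^2+\mathbf I-\mathbf C)=\delta\,\mathbf N(\mathbf C+2\mathbf J^2).$$

The function $c\mapsto(\cosh\tau)/\sqrt c-e^\tau\sqrt c$ is decreasing. It equals $e^{-\tau}/\sqrt2=\sinh\tau$ at $c=1/2$, and it equals $-\sinh\tau$ at $c=1$. Thus $\mathbf J^2\preceq(\sinh\tau)^2\mathbf C$. Since $1+2\sinh^2\tau=\cosh2\tau=\sqrt2$, we conclude that $\pm\mathbf F'\preceq\sqrt2\,\delta\,\mathbf F$. Integrating the derivative of $\log(\mathbf x^H\mathbf F(s)\mathbf x)$ for each $\mathbf x\ne\mathbf 0$ proves the lemma. ∎

*1) Contraction:* With the notation of Appendix F, let $\mathbf W_*=\operatorname{diag}\{w_{*,i}\}$ and $\mathbf Z_*=\mathbf S_*^{-1}$. Since $\gamma\ge1$, we have $\mathbf Z_*\preceq\mathbf I/2$ and $\mathbf G_*=\mathbf Z_*-\mathbf Z_*^2=\boldsymbol\Psi_*/w_*^2$. Put $c_{*,i}=\mathbf h_i^H\mathbf G_*\mathbf h_i>0$. Proposition 1 gives
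$$\mathbf Q^{(3)}=\mathbf W_*\mathbf H^H\mathbf G_*\mathbf H\mathbf W_*,\qquad P_i^{(3)}=\min\{\hat P_i,w_*^2c_{*,i}\},\qquad w_{*,i}=\min\{w_*,(\hat P_i/c_{*,i})^{1/2}\}.$$

Let $\delta_n=\max_i|\log((\mathbf W_n)_{ii}/w_{*,i})|$ and $\rho=\delta_n/\sqrt2$. Then $e^{-\delta_n}\mathbf Z_*\preceq\mathbf Z_n\preceq e^{\delta_n}\mathbf Z_*$, and Lemma 4 gives
$$e^{-2\rho}\mathbf G_*\preceq\mathbf G_n\preceq e^{2\rho}\mathbf G_*.\tag{24}$$
In particular, $|\log(c_i/c_{*,i})|\le2\rho$.

Suppose that $v>e^\rho w_*$ in Step 3. Then $v^2c_i>w_*^2c_{*,i}$ for all $i$. Some antenna is unsaturated by (3), so the sum in Step 3 would exceed $P_{tot}$. In the same way, $v<e^{-\rho}w_*$ would make the sum smaller than $P_{tot}$. Hence $|\log(v/w_*)|\le\rho$. Steps 4 and 5 now give
$$\delta_{n+1}\le\rho=\delta_n/\sqrt2,\qquad \big|\log\big((\mathbf Q_n)_{ii}/P_i^{(3)}\big)\big|\le4\rho.\tag{25}$$
Thus $\mathbf W_n\to\mathbf W_*$, $\mathbf G_n\to\mathbf G_*$ and $\mathbf Q_n\to\mathbf Q^{(3)}$.

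*2) The rate:* Let $\mathbf S=\mathbf H\mathbf W_{n+1}\mathbf H^H$, so that $\mathbf S\succeq e^{-\rho}\mathbf S_*$. By (24),
$$f(\mathbf Q_n)=\log\det(\mathbf I+\mathbf S\mathbf G_n\mathbf S)\ge\log\det(\mathbf I+\mathbf S\mathbf G_*\mathbf S)-2r\rho.$$
Apply the Cauchy–Binet formula and the Cauchy–Schwarz inequality to the matrices $[\mathbf I,\ \mathbf S\mathbf G_*^{1/2}]$ and $[\mathbf I,\ \mathbf S_*\mathbf G_*^{1/2}]$. This gives
$$\det(\mathbf I+\mathbf S\mathbf G_*\mathbf S)\,\det(\mathbf I+\mathbf S_*\mathbf G_*\mathbf S_*)\ge|\det(\mathbf I+\mathbf S\mathbf G_*\mathbf S_*)|^2.$$
Here $\mathbf I+\mathbf S_*\mathbf G_*\mathbf S_*=\mathbf S_*$, so $R^{(3)}=\log\det\mathbf S_*$. Also $\mathbf C_*:=\mathbf G_*\mathbf S_*=\mathbf I-\mathbf Z_*\succ0$, and therefore
$$\det(\mathbf I+\mathbf S\mathbf C_*)=\det(\mathbf I+\mathbf C_*^{1/2}\mathbf S\mathbf C_*^{1/2})\ge e^{-r\rho}\det(\mathbf I+\mathbf S_*\mathbf C_*)=e^{-r\rho}\det\mathbf S_*.$$
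Combining the three displays, we obtain
$$f(\mathbf Q_n)\ge R^{(3)}-4r\rho.\tag{26}$$

*3) The initial error:* Since $w_{*,i}\mathbf h_i\mathbf h_i^H\preceq\mathbf S_*=\mathbf I+\mathbf H\mathbf Q^{(3)}\mathbf H^H$, we have
$$w_{*,i}\|\mathbf h_i\|^2\le1+P_{tot}\|\mathbf H\|^2,\qquad w_{*,i}\,\mathbf h_i^H\mathbf Z_*\mathbf h_i\le1.$$
If $\omega_{*,i}<1$, the second bound and $\mathbf G_*\preceq\mathbf Z_*$ give $\hat P_i=w_{*,i}^2c_{*,i}\le w_{*,i}$. If $\omega_{*,i}=1$, then $w_{*,i}=w_*\ge P_{tot}/r$ by (10). So $\mathbf W_0\preceq\mathbf W_*$, and the first bound yields $\delta_0\le\bar\delta$.

It follows that $4\rho=2^{3/2}\delta_n\le2^{(3-n)/2}\bar\delta$. Together with (25) and (26), this proves (18). ∎

## References

[1] P. L. Cao, T. J. Oechtering, R. F. Schaefer, and M. Skoglund, "Optimal transmit strategy for MISO channels with joint sum and per-antenna power constraints," *IEEE Trans. Signal Process.*, 2016, DOI 10.1109/TSP.2016.2563382.

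[2] I. E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, no. 6, pp. 585–595, 1999.

[3] M. Vu, "MISO capacity with per-antenna power constraint," *IEEE Trans. Commun.*, vol. 59, no. 5, pp. 1268–1274, 2011.

[4] M. Vu, "The capacity of MIMO channels with per-antenna power constraint," arXiv:1106.5039, 2011.

[5] S. Loyka, "The capacity of Gaussian MIMO channels under total and per-antenna power constraints," *IEEE Trans. Commun.*, vol. 65, no. 3, pp. 1035–1043, 2017.

[6] S. Loyka, "On the capacity of Gaussian MIMO channels under the joint power constraints," arXiv:1809.00056, 2018.

[7] G. Taricco, "MIMO capacity with average total and per-antenna power constraints," arXiv:1902.01817, 2019.

[8] R. Chaluvadi, S. S. Nair, and S. Bhashyam, "Optimal multi-antenna transmission with multiple power constraints," *IEEE Trans. Wireless Commun.*, 2019.

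[9] T. M. Pham, R. Farrell, and L.-N. Tran, "Revisiting the MIMO capacity with per-antenna power constraint: Fixed-point iteration and alternating optimization," *IEEE Trans. Wireless Commun.*, vol. 18, no. 1, 2019.

[10] T. M. Pham, R. Farrell, H. Claussen, M. F. Flanagan, and L.-N. Tran, "On the MIMO capacity with joint sum and per-antenna power constraints: A new efficient numerical method," *IEEE Trans. Veh. Technol.*, 2022.

[11] P. L. Cao and T. J. Oechtering, "Optimal transmit strategy for MIMO channels with joint sum and per-antenna power constraints," in *Proc. IEEE ICASSP*, 2017.

[12] G. R. Bitran and A. C. Hax, "Disaggregation and resource allocation using convex knapsack problems with bounded variables," *Management Science*, vol. 27, no. 4, pp. 431–441, 1981.

[13] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. ACM STOC*, 2015; arXiv:1412.0588.

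[14] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.

[15] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
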